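# No Unbiased Estimator of the Variance of K-Fold Cross-Validation for Any Classifier That Uses Its Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengio and Grandvalet (2004) showed that no analytic function of the cross-validation errors is an unbiased estimator of the variance of K-fold cross-validation for all distributions of these errors. This leaves room for an estimator designed for one given algorithm, with access to the data and to unlimited retraining. This paper rules out such estimators for classification. For $K\ge3$ and large sample size $n$ ($n\ge150$ suffices when $K\ge10$), a deterministic symmetric classifier admits a universally unbiased variance estimator if and only if it ignores its training set. For every other classifier, unbiased estimation requires $2n(1-1/K)-O(n/\log n)$ examples, and $2n(1-1/K)+2$ are enough. The obstruction is also local. For any bounded integer-valued loss and large $n$, an estimator that is unbiased near a given distribution exists if and only if the expected error is linear in the distribution there. The proofs rest on a dichotomy: as a polynomial in the distribution, the expected error has either degree at most one or nearly the largest possible degree. The characterization fails for two folds.

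**Keywords:** cross-validation, variance estimators, unbiased estimation, classification, Hoeffding decomposition

## 1. Introduction

The expected prediction error (EPE) of a learning algorithm is commonly estimated by K-fold cross-validation. An error bar for this estimate calls for its variance, which depends on correlations between test errors.

Bengio and Grandvalet (2004, Theorem 6) proved that this variance has no universally unbiased estimator, following a related result of Nadeau and Bengio (2003) for random splits. Their estimators are analytic functions of the test errors, and their argument lets the moments of these errors vary freely. An experimenter is in a better position. The algorithm is known, the examples can be inspected, and the algorithm can be run again. For some algorithms this does make unbiased estimation possible (Section 7). The question is for which ones.

On the positive side, Fuchs et al. (2013) estimate the variance of exhaustive cross-validation without bias when the sample size is at least twice the training size plus two; see also Wang and Lindsay (2014). K-fold cross-validation never meets this condition. More recently, O'Connell and Speiser (2026) and Pintelas (2026) have given exact variance expansions. Luo et al. (2026) bound from below the overestimation incurred, in the worst case over algorithms, by conservative estimators that use only the test errors. To our knowledge, no earlier result determines which classifiers admit an unbiased estimator.

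We answer this question for $K\ge3$ and $n$ above an explicit threshold. Theorems 9 and 11 strengthen the result of Bengio and Grandvalet in four respects:

- the impossibility holds separately for **each** deterministic symmetric classifier that depends on its data;
- it covers **all** estimators, including those that retrain the algorithm;
- it persists in **arbitrarily small neighborhoods** of any distribution, discrete or continuous, unless EPE is linear there;
- it persists with **additional examples**, until their total is nearly twice the training size, which is optimal to first order.

The link between unbiased estimation and polynomial degree is classical (Halmos, 1946; Bickel and Lehmann, 1969). It is also known that integer sequences of small range cannot have intermediate degree (von zur Gathen and Roche, 1997; Cohen et al., 2017). Our contribution is to carry this one-dimensional phenomenon to symmetric statistics on arbitrary probability spaces, and to derive the characterization from it.

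Section 2 sets the framework. Section 3 relates variance estimation to the degree of the expected error and proves the dichotomy, which Section 4 makes quantitative. The main theorems are in Section 5. Section 6 treats the components of the variance, and Section 7 discusses special cases and the role of the assumptions.

## 2. General Framework

### 2.1 Measures of Performance and Their Estimates

The data set $D=(\mathbf z_1,\dots,\mathbf z_n)$ is drawn independently from a distribution $P$ on a measurable space $\mathcal Z$ whose singletons are measurable. It is split into $K\ge2$ blocks $T_k$ of size $m=n/K$, and $D_k$ denotes the examples outside $T_k$. Learning algorithms are deterministic and symmetric in their training examples, as in Bengio and Grandvalet (2004).

For a training set $D'$ of size $n-m$ and a loss $L$, put
$$\ell(D',\mathbf z)=L(A(D'),\mathbf z)\qquad\text{or}\qquad \ell(D',\mathbf z)=L(A_1(D'),\mathbf z)-L(A_2(D'),\mathbf z),$$
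according to whether one algorithm is evaluated (CV) or two are compared ($\Delta$CV). With $e_i=\ell(D_k,\mathbf z_i)$ for $\mathbf z_i\in T_k$, define
$$\hat\mu=\frac1n\sum_{i=1}^n e_i,\qquad \mu(P)=E_P[\hat\mu],\qquad \theta(P)=E_P[\hat\mu^2]-\mu(P)^2. \tag{1}$$
Thus $\mu$ is $\mathrm{EPE}(n-m)$, or a difference of two such quantities.

We assume that $\ell$ is measurable and takes integer values in an interval of length $B\ge1$. In classification, $\mathbf z=(x,y)\in\mathcal X\times\mathcal Y$ with $|\mathcal Y|\ge2$, and $L(f,\mathbf z)=1_{f(x)\ne y}$. Then $B=1$ for CV and $B=2$ for $\Delta$CV. Finite rational cost matrices are covered after rescaling.

### 2.2 Variance Estimators

An *estimator based on $N\ge n$ examples* is any measurable function $\hat\theta:\mathcal Z^N\to\mathbb R$. Its construction may use full knowledge of the algorithms and of the loss. It is *unbiased at $P$* if it is $P^N$-integrable with mean $\theta(P)$, and *biased at $P$* otherwise. The target is always the variance for $n$ examples, and the usual case is $N=n$. Randomized estimators are covered by averaging over their seed.

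For a distribution $P_0$ and $0<\varepsilon<1$, we consider the neighborhood
$$\mathcal N_\varepsilon(P_0)=\{P\ll P_0:\ |dP/dP_0-1|\le\varepsilon\}.$$
An estimator for this neighborhood may depend on $P_0$. We call $\mu$ *linear* on a set of distributions if $\mu(P)=\int b\,dP$ on that set, for some bounded measurable $b$.

### 2.3 Generic Notations

Let $s=n-m+1$ be the number of examples involved in one test error. Set
$$H(\mathbf z_1,\dots,\mathbf z_s)=\sum_{i=1}^s\ell\big((\mathbf z_j)_{j\ne i},\mathbf z_i\big).$$
This function is symmetric, takes integer values in an interval of length $Bs$, and has mean $s\mu(P)$.

The *degree* of a sequence $h(0),\dots,h(j)$ is that of its interpolating polynomial. Let $S$ be the shift, $Sh(x)=h(x+1)$, and let $\nabla=S-1$. By Newton's formula, the degree is the largest $i\le j$ with $\nabla^ih(0)\neq0$. Expanding $(1+\pi\nabla)^jh(0)$ in two ways gives
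$$\sum_{k=0}^j\binom jk h(k)\pi^k(1-\pi)^{j-k}=\sum_{i=0}^j\binom ji\nabla^ih(0)\,\pi^i. \tag{2}$$
So the left side has the same degree in $\pi$ as the sequence $h$.

Finally, let $\Gamma(s,W)$ be the largest value of $j-\nu$ over all integer sequences $h(0),\dots,h(j)$ with $j\le s$, with values in an interval of length $W$, and with degree $\nu\ge2$. We abbreviate $\Gamma=\Gamma(s,Bs)$.

## 3. Structure of the Expected Error

Fix $P_0$. The decomposition of Hoeffding (1948) reads
$$H=\sum_{I\subseteq\{1,\dots,s\}}H_{|I|}(\mathbf z_I),\qquad H_r(\mathbf z_1,\dots,\mathbf z_r)=\int H\ d\Big(\bigotimes_{i=1}^r(\delta_{\mathbf z_i}-P_0)\otimes P_0^{s-r}\Big). \tag{3}$$
Each $H_r$ is bounded and symmetric, and integrates to zero under $P_0$ in each argument. The terms of the sum are therefore orthogonal. The *degree of $\mu$ at $P_0$*, denoted by $d$, is the largest $r$ such that $H_r$ is not $P_0^r$-almost surely zero. We put $d=0$ if there is no such $r$.

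The first two lemmas are the argument of Halmos (1946) and Bickel and Lehmann (1969), in the form needed here.

**Lemma 1** *There is a bounded function $\Psi$ of $d$ examples such that $\mu(P)=E_P[\Psi]$ for all $P\ll P_0$. If $d\ge1$, there is a function $v$ with $|v|\le1$ and $\int v\,dP_0=0$ such that, for*
$$dP_\tau=(1+\tau v)\,dP_0,\qquad |\tau|<1,$$
*the map $\tau\mapsto\mu(P_\tau)$ is a polynomial of degree exactly $d$. In particular, $\mu$ is linear on $\mathcal N_\varepsilon(P_0)$ if and only if $d\le1$, and it is then linear on all $P\ll P_0$.*

**Proof**
By (3), we may take $\Psi=s^{-1}\sum_{r\le d}\binom srH_r(\mathbf z_1,\dots,\mathbf z_r)$. For any admissible $v$,
$$s\,\mu(P_\tau)=\sum_{r\le d}\binom sr\tau^r\int H_r\,v^{\otimes r}\,dP_0^r.$$
Suppose that the integral with $r=d$ vanishes for every admissible $v$. It then vanishes for every bounded $v$, since it is homogeneous in $v$ and unchanged when a constant is added to $v$. By polarization, $H_d$ is orthogonal to all products $v_1\otimes\dots\otimes v_d$ of bounded functions. Hence $H_d=0$ almost surely, a contradiction.

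Q.E.D.

**Lemma 2** *Let $N\ge n$. If $N\ge2d$, some estimator based on $N$ examples is unbiased at every $P\ll P_0$. If $N<2d$, every estimator based on $N$ examples is biased at $P_\tau$ for all but at most $2d$ values of $\tau$.*

**Proof**
In the first case, take $\hat\theta=\hat\mu^2-\Psi(\mathbf z_1,\dots,\mathbf z_d)\Psi(\mathbf z_{d+1},\dots,\mathbf z_{2d})$.

In the second case, $\hat\theta$ is integrable under all the $P_\tau^N$ or under none, because each density is bounded above and away from zero. If it is integrable, then
$$E_{P_\tau}[\hat\theta-\hat\mu^2]=\int(\hat\theta-\hat\mu^2)\prod_{i=1}^N\big(1+\tau v(\mathbf z_i)\big)\,dP_0^N$$
is a polynomial of degree at most $N$. By (1), the bias is this polynomial plus $\mu(P_\tau)^2$. It therefore has degree exactly $2d$.

Q.E.D.

The difficulty is to bound $d$ from below without knowing the algorithm. The high-order contributions of different test points can cancel. Moreover, when $P_0$ is continuous, conditional averages of $H$ are not integers, and samples with repeated points have probability zero.

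The next lemma produces a finite model that keeps the integer values. It combines the argument of Erdős (1964) for complete multipartite hypergraphs with Ramsey's theorem. Ramsey theory was used to extract symmetric Boolean subfunctions, for other degree bounds, by Sun et al. (2019).

We use the product Ramsey theorem (Graham et al., 1990, Section 5.1) in the following form. Given $c_1,\dots,c_r$, a target size and a number of colors, there is an $M$ with this property. For any coloring of the tuples $(I_1,\dots,I_r)$ with $I_i\subseteq\{1,\dots,M\}$ and $|I_i|=c_i$, there are sets $R_1,\dots,R_r$ of the target size such that all tuples with $I_i\subseteq R_i$ have the same color.

**Lemma 3** *Suppose that $d\ge2$. Let $r=s+2$ and $\mathcal C=\{c\in\mathbb Z_{\ge0}^r:\sum_ic_i=s\}$. There is a function $G$ on $\mathcal C$, with values among those of $H$, that agrees with a polynomial of degree at most $d$ but with no affine function.*

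**Proof**
Write $w=(\mathbf z_5,\dots,\mathbf z_r)$, and let $\mathcal E\subseteq\mathcal Z^r$ be the set where
$$H(\mathbf z_1,\mathbf z_3,w)-H(\mathbf z_2,\mathbf z_3,w)-H(\mathbf z_1,\mathbf z_4,w)+H(\mathbf z_2,\mathbf z_4,w)\ne0. \tag{4}$$
Integrating the left side over $\mathbf z_2$ and $\mathbf z_4$ leaves exactly the terms of the decomposition of $H(\mathbf z_1,\mathbf z_3,w)$ that involve both $\mathbf z_1$ and $\mathbf z_3$. These terms are orthogonal and include one of order $d$. Hence $P_0^r(\mathcal E)>0$.

Take $M$ large in terms of $s$ and $B$. Draw an array with $r$ rows and $M$ columns, with independent entries from $P_0$. A *transversal* consists of one entry from each row. If one argument of an indicator function is replaced by $M$ independent copies and the resulting indicators are multiplied, Jensen's inequality shows that the new expectation is at least the $M$-th power of the old one. Applying this to each row in turn, all transversals belong to $\mathcal E$ with probability at least $P_0^r(\mathcal E)^{M^r}>0$.

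Also, almost surely, the components $H_i$ with $i>d$ vanish on every set of $i$ distinct cells. Fix an array with both properties.

Apply the product Ramsey theorem successively for each $c\in\mathcal C$, with the value of $H$ as the color. We obtain a set $R_i$ of $s$ cells in each row $i$, such that the value of $H$ on an $s$-subset $J$ of $\bigcup_iR_i$ depends only on the counts $c_i=|J\cap R_i|$. Call this value $G(c)$.

Consider a transversal of the $R_i$. The four count vectors in (4) have signed sum zero, whereas the four values of $G$ do not. So $G$ is not affine.

Finally, average (3) over all $J$ with counts $c$. Writing $(x)_a=x(x-1)\cdots(x-a+1)$, we get
$$G(c)=\sum_{I\subseteq\bigcup_iR_i,\ |I|\le d}H_{|I|}(\mathbf z_I)\prod_{i=1}^r\frac{(c_i)_{|I\cap R_i|}}{(s)_{|I\cap R_i|}},$$
because the product is the fraction of these sets $J$ that contain $I$. This is a polynomial of degree at most $d$.

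Q.E.D.

**Lemma 4** *For every $P_0$, either $d\le1$ or $d\ge s-\Gamma$.*

**Proof**
Suppose that $d\ge2$ and take $G$ from Lemma 3. Subtract the linear function that agrees with $G$ at the $r$ vertices of $\mathcal C$. The result $G_0$ is not identically zero, vanishes at the vertices, and has degree at most $d$. Put
$$Q(x_1,\dots,x_r)=\sum_{c\in\mathcal C}\frac{s!}{c_1!\cdots c_r!}\,G_0(c)\,x^c.$$
The products $\prod_i(c_i)_{\beta_i}$ with $|\beta|\le d$ span the polynomials of degree at most $d$, and
$$\sum_{c\in\mathcal C}\frac{s!}{c_1!\cdots c_r!}\prod_i(c_i)_{\beta_i}\,x^c=(s)_{|\beta|}\,x^\beta\,(x_1+\dots+x_r)^{s-|\beta|}.$$
Hence $(x_1+\dots+x_r)^{s-d}$ divides $Q$.

Among the points where $G_0\ne0$, choose one with the fewest nonzero coordinates. Set the variables outside its support to zero, and renumber the remaining ones as $x_1,\dots,x_r$. The divisibility is preserved. We now have $r\ge2$, and $G_0(c)=0$ whenever some $c_i=0$.

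Among the remaining points where $G_0\neq0$, choose $c^*$ maximizing $j=c_1^*+c_2^*$. The part of highest degree in $(x_1,x_2)$ of a product is the product of the corresponding parts of its factors. So the part of $Q$ of degree $j$ in $(x_1,x_2)$ is divisible by $(x_1+x_2)^{s-d}$. The same holds for its coefficient of $\prod_{i\ge3}x_i^{c_i^*}$, which is a positive multiple of
$$\sum_{k=0}^j\binom jkh_0(k)\,x_1^kx_2^{j-k},\qquad h_0(k)=G_0(k,j-k,c_3^*,\dots,c_r^*).$$
Setting $x_1=\pi$ and $x_2=1-\pi$, we see from (2) that $h_0$ has degree $\nu\le j-(s-d)$.

The sequence $h_0$ is not zero, and $h_0(0)=h_0(j)=0$. Thus $\nu\ge2$. The sequence $h(k)=G(k,j-k,c_3^*,\dots,c_r^*)$ differs from $h_0$ by an affine function, so it also has degree $\nu$. Its values are integers in an interval of length $Bs$. Therefore $s-d\le j-\nu\le\Gamma$.

Q.E.D.

## 4. Possible Values for the Degree

By Lemmas 2 and 4, the relevant condition is
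$$n<2(s-\Gamma). \tag{5}$$

Cohen et al. (2017) proved that a polynomial mapping $\{0,\dots,j\}$ into $\{0,\dots,W\}$, with $W=O(j^{1.475-\epsilon})$, has degree at most one or at least $j-o(j)$. For fixed $B$ this implies $\Gamma=o(s)$, and hence (5) for $K\ge3$ and large $n$. This section is auxiliary. It proves explicit forms of their bound in order to obtain numerical thresholds.

**Lemma 5** *For $B=1$, condition (5) holds if $K\ge10$ and $n\ge150$, or if $K\ge5$ and $n\ge4000$.*

**Proof**
Put $d_0=\lfloor n/2\rfloor$ and $g=s-d_0$. Then $\alpha n\le g\le n-1$, with $\alpha=0.4$ in the first case and $\alpha=0.3$ in the second. It suffices to show that $\Gamma<g$. Otherwise there is an integer sequence $h(0),\dots,h(\nu+g)$ of degree $\nu$, with $2\le\nu\le d_0$ and values in an interval of length $s$.

By the norm formula for discrete Chebyshev polynomials (Szegő, 1975, Section 2.8), every monic real polynomial $f$ of degree $\nu\le J$ satisfies
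$$\sum_{x=0}^Jf(x)^2\ge(\nu!)^2\binom{J+\nu+1}{2\nu+1}\Big/\binom{2\nu}\nu.$$
The leading coefficient of $h$ is a nonzero integer divided by $\nu!$. Centering $h$ at the midpoint of its range gives
$$\varphi(\nu):=\binom{2\nu+g+1}{g}\Big/\binom{2\nu}{\nu}\ \le\ \frac{(s+1)s^2}4\ \le\ 0.26\,n^3. \tag{6}$$
The ratio
$$\frac{\varphi(\nu+1)}{\varphi(\nu)}=\frac14\Big(1+\frac g{2\nu+3}\Big)\Big(1+\frac{g+1}{2\nu+1}\Big)$$
decreases with $\nu$. So the minimum of $\varphi$ on $\{2,\dots,d_0\}$ is attained at an endpoint.

At the first endpoint, $\varphi(2)\ge(\alpha n)^5/720>0.26\,n^3$ in both cases. At the second, the standard bound $\binom{n+g}g\ge(n+g)^{n+g}/\big(n^ng^g(n+g+1)\big)$ gives
$$\varphi(d_0)\ge2^{-n}\binom{n+g}g\ge\frac{\exp(\kappa n)}{2n},\qquad\kappa=(1+\alpha)\ln(1+\alpha)-\alpha\ln\alpha-\ln2.$$
Here $\kappa>0.144$ for $\alpha=0.4$, and $\kappa>0.009$ for $\alpha=0.3$. In both cases $\kappa n>4\ln n$, so $\varphi(d_0)>n^3/2$. This contradicts (6).

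Q.E.D.

For three or four folds we use congruences modulo primes, an approach that goes back to von zur Gathen and Roche (1997) and Cohen et al. (2017). The congruences will be combined by the following lemma. Its Wronskian argument is the usual one for polynomial *abc* inequalities (Brownawell and Masser, 1986).

**Lemma 6** *Let $k\ge2$, $q\ge1$ and $u\ge k^2q$ be integers. Let $\Phi_1,\dots,\Phi_k\in\mathbb C[X]$ be pairwise coprime, of degree at most $q$, and let $U_i=\Phi_i^{a_i}$ have degree $u_i\in[u,u+q]$. If $J\ge ku/(k-1)+k^2q$, the polynomials $X^xU_i$, for $1\le i\le k$ and $0\le x\le J-u_i$, span all polynomials of degree at most $J$.*

**Proof**
For any $J$, let $V_J$ be the span of these polynomials. Let $J_0$ be the largest integer strictly below $k(u-(k-2)q)/(k-1)$. Since $u\ge k^2q$, we have $J_0\ge u+q$.

The generators of $V_{J_0}$ are linearly independent. Otherwise there is a minimal linearly dependent family of $l\ge2$ nonzero polynomials of degree at most $J_0$, which are multiples of distinct $U_i$. Rescale them so that their sum is zero. The Wronskians of any $l-1$ of them are then nonzero and equal up to sign. This common Wronskian has degree at most $(l-1)J_0$. It is divisible by $\Phi_i^{a_i-(k-2)}$ for each of the $l$ indices, since at most $k-2$ derivatives are taken. Hence $l(u-(k-2)q)\le(l-1)J_0$. As $l\le k$, this contradicts the choice of $J_0$.

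The codimension of $V_{J_0}$ among polynomials of degree at most $J_0$ is therefore
$$\sum_iu_i-(k-1)(J_0+1)\le k(u+q)-k\big(u-(k-2)q\big)=k(k-1)q.$$
Since $V_{J+1}\supseteq V_J+XV_J$, a codimension of zero stays zero. It remains to show that, for $J\ge J_0$, a positive codimension decreases when $J$ increases by one.

We use a standard fact: a nonzero space $V$ of polynomials with $\dim V=t$ and $\dim(V+XV)\le t+1$ has a basis $f,Xf,\dots,X^{t-1}f$. This is clear for $t=1$. For $t\ge2$, the subspace $V'=\{f\in V:Xf\in V\}$ has codimension at most one, and it omits the elements of highest degree. So $\dim V'=t-1$ and $V'+XV'\subseteq V$. The claim follows by induction applied to $V'$.

If the codimension does not decrease from $J$ to $J+1$, this fact applies to $V_J$. Then $f$ divides $U_1$ and $U_2$, so it is constant. Since $V_J$ contains a polynomial of degree $J$, its codimension is zero.

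Q.E.D.

**Lemma 7** *Let $W\ge2$, $\rho\ge5$, and let $q$ be an integer such that $[\rho,q]$ contains $k\ge2$ distinct primes $p_1,\dots,p_k$. Put $g_0=\lceil(s+q\log_2W)/\log_2\rho\rceil$, and assume that $g_0\ge k^2q$. Then*
$$\Gamma(s,W)\le\max\Big\{g_0+\frac s{k-1}+\frac s{\rho-1}+k^2q+1,\ \ (\sqrt{2W}+1)\log_2W\Big\}. \tag{7}$$

**Proof**
Let $h$, $j$ and $\nu$ be as in the definition of $\Gamma(s,W)$, with $j-\nu$ larger than the first term in (7). Extend $h$ to $\mathbb Z$ by its interpolating polynomial, which is integer-valued by Newton's formula. Put
$$u=\nu+g_0,\qquad a_i=\Big\lceil\frac u{p_i-1}\Big\rceil,\qquad a=\max_ia_i,\qquad J=j-a,\qquad\Phi_i=\frac{X^{p_i}-1}{X-1}.$$
We have $u\le j\le s$ and $a<u/(\rho-1)+1$. Hence the assumptions of Lemma 6 hold, with $u_i=a_i(p_i-1)$. Moreover, $a_ip_i=u_i+a_i\le J+a\le s$.

For $p=p_i$, write $S^p-1=\nabla^p+pR(S)$ with $R\in\mathbb Z[X]$. Since $\nabla^{\nu+1}h=0$, the binomial theorem shows that all values of $(S^p-1)^{a_i}h$ are divisible by $p^{\,a_i-\lfloor\nu/p\rfloor}$. The binary logarithm of this modulus is at least
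$$\frac{g_0}p\log_2\rho\ \ge\ \frac sp+\log_2W\ \ge\ a_i+\log_2W.$$
For $0\le x\le j-a_ip$, we also have $|(S^p-1)^{a_i}h(x)|\le2^{a_i-1}W$. These values are therefore zero. Consequently,
$$U_i(S)\nabla^ah(x)=\nabla^{a-a_i}(S^{p_i}-1)^{a_i}h(x)=0\qquad\text{for }0\le x\le J-u_i.$$
By Lemma 6, $\nabla^ah(x)=0$ for $0\le x\le J$. Thus $\nu\le a-1<u/(\rho-1)\le j/4$.

Now let $\lambda=\lfloor j/\nu\rfloor\ge4$. Since $(S^\lambda-1)^\nu h(0)=\lambda^\nu\nabla^\nu h(0)$ and $\nabla^\nu h(0)$ is a nonzero integer, we get $(\lambda/2)^\nu\le W/2$. With $\lambda\ge4$ and $\nu\ge2$, this gives $\nu\le\log_2W$ and $\lambda\le\sqrt{2W}$. So $j<(\lambda+1)\nu$ is at most the second term in (7).

Q.E.D.

**Corollary 8** *For fixed $B$ and all large $s$, $\Gamma\le2s/\log_2s$. Condition (5) holds for all $K\ge3$ and $n\ge n_0(B)$. In particular, it holds in the following cases:*

| Number of folds | Range of $\ell$ | Sample size |
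|---|---|---|
| $K\ge10$ | $B=1$ | $n\ge150$ |
| $K\ge5$ | $B=1$ | $n\ge4000$ |
| $K\ge3$ | $B\le2$ | $n\ge3\cdot10^6$ |

**Proof**
Apply Lemma 7 with $W=Bs$, $\rho=s^{2/3}$, $q=\lceil2\rho\rceil$ and $k=\lceil(\log_2s)^2\rceil$. For large $s$ we have $g_0\ge k^2q$, and the primes exist by the prime number theorem. The bound (7) is then $(3/2+o(1))\,s/\log_2s$.

For $K\ge3$ we have $n<3s/2$, so $\Gamma\le s/4$ implies (5). This proves the second claim.

The first two rows are Lemma 5. For the third, $s>2\cdot10^6$. Take $\rho=128$, $q=199$, and the $k=15$ primes between them. Then $g_0\ge s/7>k^2q=44775$. The two terms in (7) are at most
$$0.2222\,s+29\log_2(2s)+44777\qquad\text{and}\qquad(2\sqrt s+1)\log_2(2s).$$
Both are below $s/4$.

Q.E.D.

## 5. No Unbiased Estimator of $\mathrm{Var}[\hat\mu]$ Exists for Any Classifier That Uses Its Data

We begin with the local statement, which applies to both CV and $\Delta$CV.

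**Theorem 9** *Assume (5), which holds under the conditions of Corollary 8. For every algorithm or pair of algorithms, every $P_0$ and every $\varepsilon\in(0,1)$, exactly one of the following holds.*

1. *The function $\mu$ is linear on $\mathcal N_\varepsilon(P_0)$, and some estimator based on $n$ examples is unbiased throughout $\mathcal N_\varepsilon(P_0)$.*
2. *The function $\mu$ is not linear on $\mathcal N_\varepsilon(P_0)$, and this neighborhood contains a segment $(P_\tau)_{|\tau|<\varepsilon}$ with the following property. Every estimator based on $N<2(s-\Gamma)$ examples, in particular on $n$ examples, is biased at $P_\tau$ for all but at most $2s$ values of $\tau$.*

**Proof**
If $d\le1$, then $n\ge2d$, and Lemmas 1 and 2 give the first case. If $d\ge2$, Lemma 4 gives $N<2(s-\Gamma)\le2d\le2s$. Lemmas 1 and 2 then give the second case.

Q.E.D.

With noisy labels, the first case occurs only for classifiers that cannot even learn constant labels.

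**Corollary 10** *Consider CV with the misclassification loss, and assume (5). Let $\mathcal Y$ be finite, and let $P_0(y\mid x)>0$ for all $y$ and almost all $x$. Let $P^y$ have the input distribution of $P_0$ and the constant label $y$. The second case of Theorem 9 holds unless*
$$\sum_{y\in\mathcal Y}\big(1-\mu(P^y)\big)=1.$$
*In particular, it holds for every classifier that predicts $y$ whenever all its training labels equal $y$.*

**Proof**
Each $P^y$ is absolutely continuous with respect to $P_0$. Under the average of the $P^y$, the label is uniform and independent of the input, so the expected accuracy is $1/|\mathcal Y|$. In the first case of Theorem 9, $\mu$ is linear on all $P\ll P_0$ by Lemma 1, which gives the identity. For the classifiers in the last statement, the sum equals $|\mathcal Y|\ge2$.

Q.E.D.

We can now characterize universal unbiasedness. Say that $A$ *ignores its data* if $A(D')$ is the same function for all training sets $D'$ of size $n-m$.

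**Theorem 11** *Consider CV with the misclassification loss, on any input and label spaces, and assume (5). An estimator based on $n$ examples that is unbiased at every distribution exists if and only if $A$ ignores its data.*

*For every other classifier, the least $N$ for which such an estimator based on $N$ examples exists satisfies*
$$2(n-m+1)-2\Gamma\ \le\ N\ \le\ 2(n-m+1),$$
*where $\Gamma=O(n/\log n)$ does not depend on $A$. These statements remain true if unbiasedness is required only at finitely supported distributions.*

**Proof**
If $A$ ignores its data, the $e_i$ are independent and identically distributed. Their sample variance divided by $n$ is then unbiased. For any $A$, the estimator
$$\hat\mu^2-s^{-2}H(\mathbf z_1,\dots,\mathbf z_s)\,H(\mathbf z_{s+1},\dots,\mathbf z_{2s})$$
uses $2s>n$ examples and is unbiased at every distribution.

Now suppose that an estimator based on $N<2(s-\Gamma)$ examples is unbiased at all finitely supported distributions. We show that $A$ ignores its data.

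Apply Theorem 9 with $P_0$ uniform on an arbitrary finite set. The second case is excluded, so Lemma 1 gives
$$\mu(P)=\sum_{\mathbf z}P(\mathbf z)\,b(\mathbf z),\qquad b(\mathbf z)=\mu(\delta_{\mathbf z})\in\{0,1\}, \tag{8}$$
for every finitely supported $P$.

For each $x$, exactly one label $y$ satisfies $b(x,y)=0$:

- Suppose that two labels $y\neq y'$ do. By (8), the uniform distribution on $(x,y)$ and $(x,y')$ has $\mu=0$. But every prediction has error at least $1/2$ under this distribution.
- Suppose that no label does. Pick any $y$, and let $y'$ be the prediction at $x$ after training on $n-m$ copies of $(x,y)$. By (8), the uniform distribution on $(x,y)$ and $(x,y')$ has $\mu=1$. But a correct prediction has positive probability under this distribution.

Call this label $f(x)$. Then (8) reads $\mu(P)=P(f(x)\ne y)$.

Take any training set $D'$ and any input $x_0$. Choose a finitely supported $P$ that gives positive mass to every example of $D'$ and to the input $x_0$, and under which $f(x)$ is the unique most probable label at each input $x$ of positive mass. Under $P$, every function has error at least that of $f$, with equality only if it agrees with $f$ on these inputs. The mean error of the function returned by $A$ equals the error of $f$, and $D'$ has positive probability. Hence $A(D')(x_0)=f(x_0)$.

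Q.E.D.

For classifiers that respond to the labels of a repeated input, no condition on $n$ is needed. This includes every classifier that predicts only labels present in its training set.

**Theorem 12** *Consider CV with the misclassification loss. Fix an input $x$ and two labels, written $0$ and $1$. Let $h(k)$ be the prediction at $x$ after training on $k$ copies of $(x,1)$ and $s-1-k$ copies of $(x,0)$. Assume that $h$ takes values in $\{0,1\}$ and is not constant.*

1. *If $K\ge3$, then for every $n$, no estimator based on $n$ examples is unbiased at all distributions on $\{(x,0),(x,1)\}$.*
2. *If $h$ is monotone, as for majority vote, the same holds for all $K\ge2$, and exactly $2(n-m+1)$ examples are needed.*

**Proof**
Let $P_0$ be uniform on the two points, and write $\pi=P(y=1)$. Then $\mu=\pi+(1-2\pi)F(\pi)$, where $F$ is the polynomial (2) for $h$. By Lemma 1, $d=1+\deg h$.

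For the first claim we follow von zur Gathen and Roche (1997). Let $p$ be the largest prime not exceeding $s$, and suppose that $\deg h\le p-2$. Since $(-1)^i\binom{p-1}i\equiv1\pmod p$, the relation $\nabla^{p-1}h=0$ shows that any $p$ consecutive values of $h$ have a sum divisible by $p$. These values are thus all equal, so $h$ is constant, a contradiction. Hence $d\ge p$.

It remains to check that $p>3(s-1)/4$, since $3(s-1)/4\ge n/2$ for $K\ge3$. For $3\le s\le29$, the primes $3,5,7,11,13,17,23$ suffice. For $s\ge30$, use the theorem of Nagura (1952) that there is a prime between $t$ and $6t/5$ for all $t\ge25$. Lemma 2 now applies.

For the second claim, $\nabla h$ is, up to sign, the indicator of one point $k_0$. So $|\nabla^{s-1}h(0)|=\binom{s-2}{k_0}\ne0$ and $d=s$. Lemma 2 applies because $2s>n$.

Q.E.D.

## 6. Components of the Variance

Let $m\ge2$. Bengio and Grandvalet (2004) write
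$$\theta=\frac1n\sigma^2+\frac{m-1}n\omega+\frac{n-m}n\gamma,$$
where $\sigma^2$ is the variance of a test error, and $\omega$ and $\gamma$ are the covariances within and between blocks. They observe that two eigenvalues of the covariance matrix, $\sigma^2-\omega$ and $\sigma^2+(m-1)\omega-m\gamma$, can be estimated without bias. Even with full knowledge of the algorithm, the only estimable linear combinations of the three components are those spanned by these two.

**Corollary 13** *In the second case of Theorem 9, $a\sigma^2+b\omega+c\gamma$ has an estimator based on $n$ examples that is unbiased on $\mathcal N_\varepsilon(P_0)$ if and only if $a+b+c=0$.*

**Proof**
Number the examples so that $1$ and $2$ belong to one block and $n$ to another. Then
$$E[ae_1^2+be_1e_2+ce_1e_n]=a\sigma^2+b\omega+c\gamma+(a+b+c)\mu^2.$$
This provides the estimator when $a+b+c=0$. Otherwise, an unbiased estimator would yield one for $\mu^2$. That is impossible, since $\mu(P_\tau)^2$ has degree $2d>n$.

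Q.E.D.

## 7. Special Cases

### 7.1 Hold-Out and Repeated Splits

The impossibility proofs use only that $\hat\mu$ is a bounded statistic of $n$ examples with mean $\mu(P)$, possibly with independent randomization. Under (5), they therefore apply to hold-out, repeated K-fold, Monte Carlo and exhaustive cross-validation with training size $s-1$.

In this notation, the sufficient condition of Fuchs et al. (2013) is $n\ge2s$. For large $s$, the condition $n\ge2s-4s/\log_2s$ is necessary for every classifier that uses its data.

### 7.2 Two-Fold Cross-Validation

The characterization in Theorem 11 fails for $K=2$ at arbitrarily large $n$. Let $m\ge3$ be odd and $\mathcal Y=\{0,1\}$. Let $A$ predict $1$ if all training labels agree, and $0$ otherwise. With $\pi=P(y=1)$,
$$\mu=\pi+(1-2\pi)\big(\pi^m+(1-\pi)^m\big).$$
The leading terms in the last factor cancel, so $\mu^2$ has degree $2m=n$ in $\pi$. Replacing each $\pi^i$ by $y_1\cdots y_i$ gives an unbiased estimator of $\mu^2$, and hence of $\theta$, at every distribution.

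### 7.3 Leave-One-Out Cross-Validation

Here $K=s=n$, and Theorem 11 applies for all $n\ge150$. Every classifier that uses its data needs $2n-O(n/\log n)$ examples, which is almost a complete second data set.

### 7.4 Other Algorithms and Losses

Symmetry and determinism cannot be dropped. With binary labels, predicting the label of the first training example, or of a randomly chosen one, gives $\mu=2\pi(1-\pi)$. Nor can arbitrary real losses be allowed. Predicting the training mean of a bounded response under quadratic loss gives $\mu=(1+1/(n-m))\mathrm{Var}[y]$. In all three cases $\mu$ is the mean of a function of two examples, so $\theta$ has an unbiased estimator once $n\ge4$.

Finally, the first case of Theorem 9 does not force a classifier to ignore its data. Let $s$ be even, the labels binary, and the inputs real with a continuous distribution. Sort the test input together with the training inputs, and pair the ranks $(1,2),(3,4),\dots$. Predict the partner's label if the test input is the lower of its pair, and the opposite label otherwise. This is the familiar pairing strategy for hat guessing (see Butler et al., 2008). Each pair contributes exactly one error to $H$, so $\mu=1/2$ for all such distributions.

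## 8. Conclusions

Knowing the classifier does not make unbiased variance estimation possible for K-fold cross-validation. With at least three folds and $n$ above the thresholds of Corollary 8, the only deterministic symmetric classifiers with a universally unbiased estimator are those that ignore their data. All the others need almost twice as many examples as they are trained on.

These results concern exact unbiasedness, and they do not assert that the bias is large. We have not treated the jackknife statistic that Bengio and Grandvalet also consider. We also do not know whether Theorem 11 holds for all $n$ when $K\ge3$. Theorem 12 shows that a classifier predicting only labels it has seen is never an exception.
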